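# Sharp Worst-case Sampling Exponents for Backstepping Boundary Control of Reaction-Diffusion PDEs with Time-dependent Reactivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the time-varying backstepping controller of a reaction-diffusion PDE with Robin actuation must be sampled in the worst case. Let $\varepsilon$ be the diffusivity, and let the $n$-th time derivatives of the reactivity and of its spatial derivative be bounded by $D^{n+1}n!$. Let the Robin coefficient $q>(D+\varepsilon)/2\varepsilon$ be polynomially bounded in $D/\varepsilon$. As $D/\varepsilon\to\infty$, the largest step $h$ that guarantees stability satisfies $\varepsilon h=e^{-(1+o(1))D/8\varepsilon}$ if the steps may vary by any fixed positive percentage. For exactly periodic sampling, and provided $q\varepsilon/D\to\infty$, it satisfies $\varepsilon h=e^{-(1+o(1))D/16\varepsilon}$. In that regime, the dynamic event-trigger of Rathnayake and Diagne can generate essentially the square of the number of updates that a clock needs. Both sampling exponents are also obtained for reactivities of Gevrey order less than two.

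## I. Introduction

A feedback law designed in continuous time is commonly implemented by emulation: it is evaluated at discrete instants and held in between. The instants come either from a clock, periodic or not [2], or from an event-trigger that monitors the state [3]. The usual argument for a trigger is that it saves updates. To test this argument, one needs to know how many updates each implementation really requires.

For parabolic PDEs, many sufficient conditions are available. Periodic emulation for infinite-dimensional systems is studied in [4]. The authors of [5] prove that time-invariant backstepping controllers tolerate every schedule with sufficiently small steps. Event-triggered backstepping designs with a positive dwell-time are given in [6], [7], [8], and the triggering rule is relaxed in [9]. Recently, [10] has treated abstract time-invariant systems with bounded input operators, including an example in which no trigger has both a uniform dwell-time and bounded trajectories.

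When the reactivity depends on time, so does the backstepping kernel. Such kernels are constructed in [11], [12] for analytic coefficients and in [13], [14] for Gevrey coefficients, whereas [15] avoids them by gain scheduling. The closest work is that of Rathnayake and Diagne [1], who emulate the time-varying law with a dynamic trigger when $|\lambda^{(n)}(t)|\le D^{n+1}n!$. The dwell-time that their constants certify, through the argument of [7, Theorem 1], is at best of exponential order $e^{-3D/2\varepsilon}$. To the best of our knowledge, no necessary condition on the update rate of this law is known.

In this paper, we find the true worst-case exponents for large $D/\varepsilon$, with $q$ as in [1] and polynomially bounded. The exponent is $D/8\varepsilon$ for irregular sampling. It is $D/16\varepsilon$ for periodic sampling, provided $q\varepsilon/D\to\infty$. The stability results allow the reactivity to depend on space as well. The matching counterexamples lie in the class of [1], and they are stable without control. We also show that every tuning of the trigger allowed in [1] can produce $e^{(1-o(1))D/8\varepsilon}$ events within time $1/\varepsilon$.

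Several tools are borrowed. The holding error is treated as an operator in a small-gain loop, following [16]. Frequency weights that commute with a perturbation are classical in robust control, as is their loss for time-varying perturbations [17]. We solve the PDE sideways, as in [18], in evolving Fourier norms in the spirit of [19]. The new ingredients are a weight that loses nothing in the exponent and the growing solutions that match it.

Section II recalls the controller and its emulation. Sections III and IV prove stability and instability, Section V counts events, and Section VI concludes.

*Notation:* $u[t]$ is the profile $u(\cdot,t)$, and $\|\cdot\|$ is the Hilbert space norm or operator norm given by the context. The unitary Fourier transform of a signal $f$ is $\hat f$, and $\|f\|_\mu=\|\mu\hat f\|_{L^2(\mathbb R)}$ for a weight $\mu$. Square roots are principal. The letter $C$ denotes positive constants depending only on the fixed parameters $\alpha,p,\sigma$ introduced below, and $C_\theta$ may also depend on $\theta$. The letter $P$ denotes a factor of the form $D^C$. These may change from line to line. A quantity is *negligible* if it is $O(e^{-D/C})$.

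## II. Backstepping Boundary Control and Its Emulation

Consider the system

$$u_t=\varepsilon u_{xx}+\lambda(x,t)u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=V(t),\tag{1}$$

with $u[0]\in L^2(0,1)$ and applied input $V$. Fix $\alpha\in[1,2)$ and $p\ge1$.

*Assumption 1:* For all $n\ge0$, the real functions $\partial_t^n\lambda$ and $\partial_t^n\lambda_x$ are continuous on $[0,1]\times\mathbb R$ and bounded in modulus by $D^{n+1}(n!)^\alpha$.

*Assumption 2:* $(D+\varepsilon)/2\varepsilon<q\le(D/\varepsilon)^p$.

The setting of [1] is $\alpha=1$ and $\lambda=\lambda(t)$, with the same lower bound on $q$. Remark 1 below covers reactivities given only for $t\ge0$, as they are in [1].

Rescaling time replaces $\varepsilon$, $D$ and a step $h$ by $1$, $D/\varepsilon$ and $\varepsilon h$. **From now on $\varepsilon=1$ and $D$ is large.** Put

$$\Lambda(x,t)=\frac12\int_0^x\lambda(y,t)\,dy,\qquad r(t)=q-\Lambda(1,t)>\frac12 .$$

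Let $L$ be the solution, recalled in Appendix A, of

$$L_t=L_{xx}-L_{yy}+\lambda(x,t)L,\qquad L_y(x,0,t)=0,\qquad L(x,x,t)=-\Lambda(x,t).\tag{2}$$

The Volterra transformation

$$u(x,t)=w(x,t)+\int_0^xL(x,y,t)w(y,t)\,dy\tag{3}$$

and its inverse are bounded on $L^2(0,1)$, uniformly in $t$. Integration by parts shows that (3) relates (1) to the target system

$$w_t=w_{xx},\qquad w_x(0,t)=0,\qquad w_x(1,t)+r(t)w(1,t)=d(t),\tag{4}$$

where $d=V-U$ and

$$U(t)=\int_0^1\ell(y,t)w(y,t)\,dy,\qquad \ell(y,t)=L_x(1,y,t)+qL(1,y,t).\tag{5}$$

For $\lambda=\lambda(t)$, this $U$ is the control law of [1], written in the target variable.

### A. Emulation of the control law

Given $0=t_0<t_1<\cdots$ with $t_j\to\infty$, we apply $V(t)=U(t_j)$ on $[t_j,t_{j+1})$. Thus $d$ is the input holding error. The closed loop is *exponentially stable* if $\|u[t]\|\le Me^{-\varrho t}\|u[0]\|$ for some $M,\varrho>0$ and all solutions.

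*Definition 1:* Let $\sigma\in[0,1]$. A *$(\sigma,h)$-schedule* is one with $\sigma h\le t_{j+1}-t_j\le h$ for all $j$. Let $h_\sigma$ be the supremum of those $h_0$ for which the closed loop is exponentially stable for every $\lambda$ satisfying Assumption 1 and every $(\sigma,h)$-schedule with $h\le h_0$.

Thus $\sigma=1$ is periodic sampling, and $\sigma=0.99$ allows the steps to vary by one percent. Define

$$A(\omega)=\sqrt{|\omega|/2},\qquad \Omega(\omega)=\alpha\big(|\omega|/D\big)^{1/\alpha}.$$

Both functions are subadditive. For $c>0$, the function $A-c\Omega$ is maximal at the point $\omega_c>0$ where $\Omega=\alpha A/2c$. Its maximum is

$$G_c=\Big(1-\frac\alpha2\Big)\Big(\frac{D}{2^{\alpha+1}c^\alpha}\Big)^{1/(2-\alpha)}.\tag{6}$$

For $\alpha=1$, we have $G_1=D/8$ and $G_2=D/16$.

These exponents have a simple meaning. An oscillation of frequency $\omega$ at $x=0$ requires an input about $e^{A(\omega)}$ times larger at $x=1$. The reactivity shifts frequencies by $\omega$ with efficiency about $e^{-\Omega(\omega)}$. A destabilizing loop must shift a slow signal up and then back down. An irregular sampler can perform the second shift itself, but under periodic sampling the reactivity has to perform both.

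### B. Well-posedness and the loop operator

Solutions are weak solutions, continuous in time with values in $L^2(0,1)$ and locally square integrable with values in $H^1(0,1)$. Between updates, (1) is a linear parabolic problem with a constant boundary datum, so the closed loop has a unique solution. Since $r>1/2$, solutions of (4) satisfy

$$\frac{d}{dt}\|w[t]\|^2+2\|w_x[t]\|^2+\frac12w^2(1,t)\le2d^2(t).\tag{7}$$

We also have $\|w[t]\|^2\le2w^2(1,t)+4\|w_x[t]\|^2$ and

$$\dot U=\int_0^1(\ell_tw-\ell_yw_y)\,dy+\ell(1,t)\big(d-rw(1,t)\big).\tag{8}$$

Hence each $d\in L^2(\mathbb R)$ determines a unique solution $w\in L^2(\mathbb R;H^1)$, and $\mathcal N:d\mapsto\dot U$ is a bounded causal operator on $L^2(\mathbb R)$.

Extend a $(\sigma,h)$-schedule by $t_j=jh$ for $j<0$, and set

$$(\Delta F)(t)=-\int_{t_j}^tF(t')\,dt',\qquad t\in[t_j,t_{j+1}).$$

Then $\Delta$ is causal, $\|\Delta\|\le h$, and emulation means $d=\Delta\dot U$.

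It is convenient to use the signal $f=w_x(1,\cdot)+qw(1,\cdot)$ and the functions

$$\chi(s)=\sqrt s\sinh\sqrt s+q\cosh\sqrt s,\qquad z(s)=\frac{\cosh\sqrt s}{\chi(s)}=\frac1{q+\sqrt s\tanh\sqrt s}.$$

For $\varphi=\cosh(x\sqrt s)$, we have $|\varphi(1)|^2\sqrt s\tanh\sqrt s=\|\varphi'\|^2+s\|\varphi\|^2$. So $\sqrt s\tanh\sqrt s$ has nonnegative real part when $\operatorname{Re}s\ge0$, and for such $s$,

$$|z(s)|\le1/q,\qquad |\chi(s)|\ge C^{-1}\big(q+|s|^{1/2}\big)e^{\operatorname{Re}\sqrt s}.\tag{9}$$

Let $Z$ be the Fourier multiplier with symbol $z(i\omega)$. Then

$$\hat w(x,\omega)=\frac{\cosh(x\sqrt{i\omega})}{\chi(i\omega)}\hat f(\omega),\qquad d=f-\Lambda(1,\cdot)Zf.\tag{10}$$

As $\|\Lambda(1,\cdot)Z\|\le D/(D+1)$, the map $f\mapsto d$ is an isomorphism of $L^2(\mathbb R)$, and $\|f\|\le(D+1)\|d\|$.

## III. Stability under Sampling

*Lemma 1:* If $\sum_{k\ge0}\|(\Delta\mathcal N)^k\|<\infty$, the closed loop is exponentially stable. The constants $M,\varrho$ depend only on $D,q,\alpha,h$ and a bound for this sum.

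*Proof:* Start at $t_j$ and set all signals to zero before $t_j$. Let $F$ be the signal (8) produced by the state $w[t_j]$ with zero input in (4). By (7), $\|F\|$ is at most a constant times $\|w[t_j]\|$.

On bounded intervals, $d=\Delta F+\Delta\mathcal Nd$. Iteration and causality give $d=\sum_k(\Delta\mathcal N)^k\Delta F$. By (7), the function $I(t)=\int_t^\infty(\|w\|^2+d^2)$ therefore satisfies $I(t_j)\le M_0\|w[t_j]\|^2$, with $M_0$ independent of $j$.

Inequality (7) also gives $\|w[t]\|^2\le2\big(I(t-1)-I(t)\big)$ for $t\ge1$. Thus, for $t_j\ge1$,

$$I(t_j)\le\frac{2M_0}{2M_0+1}I(t_j-1).$$

The steps are at most $h$, so $I$, $\|w[t]\|$ and $\|u[t]\|$ decay exponentially. ∎

Fix $\theta\in(0,1)$. The next lemma is a standard commutator estimate, with the constant in the exponent retained.

*Lemma 2:* Let $\mu$ be a continuous weight with $\inf\mu>0$ and

$$\mu(\omega+\xi)\le(1+|\xi|/D)\,e^{\theta\Omega(\xi)}\mu(\omega).$$

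If $|g^{(n)}|\le D^{n+1}(n!)^\alpha$ on $\mathbb R$ for all $n$, then

$$\|gf\|_\mu\le C_\theta D\|f\|_\mu,\qquad \|\dot gf\|_\mu\le C_\theta D^2\|f\|_\mu .$$

*Proof:* Let $\Pi_j$ project onto the frequencies in $[(j-\frac12)D,(j+\frac12)D)$. On its range, $\partial_t$ differs from $ijD$ by an operator of norm at most $D/2$. Since multiplication by $\dot g$ is the commutator of $\partial_t$ and $g$, we obtain, with $m=|j-k|$,

$$(m-1)D\|\Pi_jg\Pi_k\|\le\|\Pi_j\dot g\Pi_k\|\le(m+1)D\|\Pi_jg\Pi_k\|.\tag{11}$$

Iterating the first inequality gives $\|\Pi_jg\Pi_k\|\le D(n!)^\alpha(m-1)^{-n}$ for $m\ge2$ and all $n$.

Let $\theta'=(1+\theta)/2$. The exponential series shows that $\inf_n n!\,x^{-n}\le e^{-\theta'x}/(1-\theta')$ for $x>0$. Taking $x=(m-1)^{1/\alpha}$, we get

$$\|\Pi_jg\Pi_k\|\le C_\theta De^{-\theta'\alpha m^{1/\alpha}},$$

and this also holds for $m=0,1$. Between the two frequency blocks, $\mu$ changes by a factor at most $(m+2)e^{\theta\alpha(m+1)^{1/\alpha}}$. The product of the last two bounds is summable in $m$, even with the extra factor $m+1$ from (11). Young's convolution inequality completes the proof. ∎

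We use one of the following two choices of a bounded function $\phi$ and a number $\Gamma$:

$$\phi=0,\qquad \Gamma=G_\theta;\tag{12a}$$

$$\phi(\omega)=\theta^2\,\Omega\Big(\operatorname{dist}\big(\omega,\tfrac{2\pi}h\mathbb Z\big)\Big),\qquad \Gamma=G_{2\theta^2},\qquad\text{where } h\le e^{-\sqrt D}.\tag{12b}$$

In both cases, $|\phi(\omega+\xi)-\phi(\omega)|\le\theta^2\Omega(\xi)$.

*Lemma 3:* For $D\ge C_\theta$, the function

$$\psi(x,\omega)=\sup_{\nu\in\mathbb R}\big\{(1-x)A(\nu)-\phi(\nu)-\theta\Omega(\nu-\omega)\big\},\qquad x\in[0,1],$$

has the following properties:

- (i) $|\psi(x,\omega+\xi)-\psi(x,\omega)|\le\theta\Omega(\xi)$;
- (ii) $\psi(x,\omega)+xA(\omega)$ is nonincreasing in $x$;
- (iii) $0\le\psi(x,\omega)-(1-x)A(\omega)+\phi(\omega)\le\Gamma$.

*Proof:* The supremum is finite because $\alpha<2$, and (i) follows from subadditivity of $\Omega$.

By evenness, let $\omega\ge0$. Replacing $\nu$ by $|\nu|$ does not decrease the expression in braces, and $\nu\in[0,\omega)$ gives no more than $\nu=\omega$. So the quantity in (iii) equals

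$$\sup_{\nu\ge\omega}\big\{(1-x)[A(\nu)-A(\omega)]-[\phi(\nu)-\phi(\omega)]-\theta\Omega(\xi)\big\},\qquad \xi=\nu-\omega.\tag{13}$$

This is nonnegative and nonincreasing in $x$, which proves (ii). It remains to bound (13) at $x=0$. In case (12a), subadditivity of $A$ gives the bound $G_\theta$.

In case (12b), suppose first that $\nu\le\pi/h$. Put $E=A-\theta^2\Omega$. Its derivative has the form $\nu^{-1/2}(c_1-c_2\nu^{1/\alpha-1/2})$ with $c_1,c_2>0$, so the positive part $(E')_+$ is nonincreasing. Therefore

$$E(\nu)-E(\omega)\le\int_0^\xi(E')_+=E(\xi')$$

for some $\xi'\in[0,\xi]$. The expression in (13) is thus at most $A(\xi')-2\theta^2\Omega(\xi')\le\Gamma$.

Suppose next that $\nu>\pi/h$. We have $A(\nu)-A(\omega)\le A(\nu)\xi/\nu$ and, by concavity, $\Omega(\xi)\ge\Omega(\nu)\xi/\nu$. The expression in (13) is at most

$$\frac\xi\nu\big[A(\nu)-(\theta-\theta^2)\Omega(\nu)\big].$$

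This is nonpositive for $\nu\ge C_\theta D^{2/(2-\alpha)}$, which holds because $\nu>e^{\sqrt D}$. ∎

*Lemma 4:* Under Assumptions 1 and 2, for $D\ge C_\theta$ and either choice in (12),

$$\|\mathcal Nd\|_{e^{-\phi}}\le C_\theta\,qD^3e^{\Gamma+C_\theta\sqrt D}\,\|f\|_{e^{-\phi}}.\tag{14}$$

*Proof:* By density, we may assume $\hat f\in C_c^\infty$. Write $\|\cdot\|_{(x)}$ for the norm with weight $(1+|\omega|/D)e^{\psi(x,\omega)}$. Lemma 2 applies to this weight by (i).

Let $W(x,t)=\int_0^xw(y,t)\,dy$. By (9) and (10),

$$|\hat W(x,\omega)|\le C(1+|\omega|)^{-1}e^{-(1-x)A(\omega)}|\hat f(\omega)|.$$

Hence (iii) gives $\|W(x,\cdot)\|_{(x)}\le S:=Ce^\Gamma\|f\|_{e^{-\phi}}$.

Define $u$ by (3) and put $v=u-w+\Lambda W$. Using $W_t=W_{xx}$, we find

$$v_{xx}=v_t+F,\qquad v(0,t)=v_x(0,t)=0,\qquad F=\big(\tfrac12\lambda_x-\Lambda_t+\lambda\Lambda\big)W-\lambda v.\tag{15}$$

The identity $U=V-d$ becomes

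$$U=\Big[v_x+qv-\big(\tfrac12\lambda+q\Lambda\big)W\Big]_{x=1}.\tag{16}$$

Let $Y(x)=\|F(x,\cdot)\|_{(x)}$. We first check that $Y$ is bounded. By Appendix A, $\|\partial_t^nv(x,\cdot)\|\le M_1^{n+1}(n!)^\alpha$ for some $M_1$ independent of $x$ and $n$. By (iii), the weights are at most a constant times $\cosh2A(\omega)=\sum_n(2|\omega|)^n/(2n)!$. Since $\alpha<2$, the norms $\|v(x,\cdot)\|_{(x)}$ are bounded, and so is $Y$ by Lemma 2.

Taking Fourier transforms in (15) gives

$$\hat v(x,\omega)=\int_0^x\frac{\sinh\big((x-y)\sqrt{i\omega}\big)}{\sqrt{i\omega}}\hat F(y,\omega)\,dy.$$

The kernel is bounded by $(x-y)e^{(x-y)A(\omega)}$, and its $x$-derivative by $e^{(x-y)A(\omega)}$. Property (ii) absorbs these exponentials:

$$\|v(x,\cdot)\|_{(x)}\le\int_0^x(x-y)Y(y)\,dy,\qquad \|v_x(1,\cdot)\|_{(1)}\le\int_0^1Y(y)\,dy.\tag{17}$$

Lemma 2 now yields

$$Y(x)\le C_\theta D^2S+C_\theta D\int_0^x(x-y)Y(y)\,dy.$$

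By iteration, $Y\le C_\theta D^2S\cosh\sqrt{C_\theta D}$. Finally, $\|\dot U\|_{e^{-\phi}}\le D\|U\|_{(1)}$ by (iii). Combining this with (16), (17) and Lemma 2 proves (14). ∎

**Theorem 1:** For every $\delta>0$ there are $D_\delta$ and $Q_\delta$, depending only on $\delta,\alpha,p$, with the following property. Under Assumptions 1 and 2 and for $D\ge D_\delta$, the closed loop is exponentially stable in each of these cases:

- (a) all steps are at most $h$, where $h\le e^{-(1+\delta)G_1}$;
- (b) $q\ge Q_\delta D$ and $t_j=jh$, where $h\le e^{-(1+\delta)G_2}$.

For given $h$, the stability constants do not depend on $\lambda$ or on the schedule.

*Proof:* By (6), we can choose $\theta$ so that $G_\theta\le(1+\delta/2)G_1$ and $G_{2\theta^2}\le(1+\delta/2)G_2$. Since $G_2\ge D/C$, the remaining factors in (14) are $e^{o(G_2)}$.

In case (a), use (12a) and $\|f\|\le(D+1)\|d\|$. Then $\|\Delta\mathcal N\|\le1/2$ for large $D$, and Lemma 1 applies.

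In case (b), use (12b). By (9), (10) and Lemma 2, $\|f\|_{e^{-\phi}}\le2\|d\|_{e^{-\phi}}$ when $q\ge2C_\theta D$. The multiplier $e^{-\phi}$ is continuous and $2\pi/h$-periodic. It is therefore a limit, in operator norm, of linear combinations of time shifts by multiples of $h$. These shifts commute with $\Delta$, so $\Delta$ has norm at most $h$ for $\|\cdot\|_{e^{-\phi}}$ as well.

By (14), $\Delta\mathcal N$ has norm at most $1/2$ for this norm when $D$ is large. The norm is equivalent to that of $L^2(\mathbb R)$ because $\phi$ is bounded, so Lemma 1 applies again. ∎

*Remark 1:* The stability assertions also hold when $\lambda=\lambda(t)$ satisfies the bounds only for $t\ge0$. Indeed, every subsequence of the translates $\lambda(t_j+\cdot)$ has a further subsequence converging locally uniformly, with all derivatives, to a function satisfying Assumption 1. The kernels converge too, by the series in Appendix A. By Gronwall's inequality, the closed-loop solution operator on a bounded interval depends continuously on the reactivity and the gain, uniformly in the schedule. The constants in Theorem 1 are uniform, so there is a $T$ such that $\|u[t]\|\le\frac12\|u[t_j]\|$ for $t-t_j\in[T,T+h]$ and all large $j$. This gives exponential stability.

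## IV. Instability under Sampling

Let $c\in\{1,2\}$, and let $\omega>0$ satisfy $|A(\omega)-A(\omega_c)|\le C$. In this section and the next, $A$ and $\Omega$ without an argument denote the values at $\omega$. Then $\omega\le P$, $\Omega=\alpha A/2c+O(1)$ and $A-c\Omega=G_c+O(1)$. Define

$$\lambda(t)=-\frac{\dot H(t)}{H(t)},\qquad H(t)=1+2a\cos\omega t,\qquad 0\le a\le a_*:=\frac{e^{-\Omega}}{4\omega}.\tag{18}$$

The quantities $a_*$, $e^{-A}$ and $\sup|\lambda|\le e^{-\Omega}$ are negligible, and

$$\ln\big(a_*^c\,e^A\big)=G_c+O(\ln D).\tag{19}$$

This reactivity satisfies Assumption 1. To see this, expand $\ln H$ in powers of $2a\cos\omega t$ and apply Bernstein's inequality to each power. Since $\xi^n\le D^n(n!)^\alpha e^{\Omega(\xi)}$ for $\xi\ge0$, and $\Omega(k\omega)\le k\Omega$,

$$|\lambda^{(n)}|\le\omega\sum_{k\ge1}(2a)^k(k\omega)^n\le D^n(n!)^\alpha\,\omega\sum_{k\ge1}(2\omega)^{-k}\le D^n(n!)^\alpha .$$

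We look for signals that are $e^t$ times a $2\pi/\omega$-periodic function. Let $X$ be the Hilbert space with orthonormal basis $e_k(t)=e^{s_kt}$, where $s_k=1+ik\omega$ and $k\in\mathbb Z$. Let $Q$ be the orthogonal projection onto $e_0^\perp$.

Each $f=\sum f_ke_k\in X$ defines the weak solution

$$w=\sum_kf_ke_k\frac{\cosh(x\sqrt{s_k})}{\chi(s_k)}$$

of (4), with $d=f-\frac12\lambda Zf$, where now $Ze_k=z(s_k)e_k$. Hence $f=Rd$, where

$$R=\big(I-\tfrac12\lambda Z\big)^{-1}=I-\frac{ia\omega}2\big(e^{i\omega t}-e^{-i\omega t}\big)Z+O(Pa^2).\tag{20}$$

*Lemma 5:* For this solution, $U=aH^{-1}\mathcal Bf$, where $\mathcal Be_k=b_k^+e_{k+1}+b_k^-e_{k-1}$ and

$$b_k^\pm=\frac{\chi(s_{k\pm1})-\chi(s_k)\mp\frac{i\omega}2\cosh\sqrt{s_k}}{\chi(s_k)},\qquad |s_{k\pm1}b_k^\pm|\le Pe^{\left(\sqrt{|k\pm1|}-\sqrt{|k|}\right)_+A}.\tag{21}$$

Moreover, $b:=b_0^+=(1+o(1))\chi(s_1)/\chi(1)$, and $e^A/C\le|b|\le Pe^A$.

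*Proof:* By continuity, it suffices to take $f=e_k$. The function $Hu$ solves the heat equation. At $x=0$, its $x$-derivative vanishes and its value is $(e_k+ae_{k+1}+ae_{k-1})/\chi(s_k)$. These data determine it by Holmgren's theorem, so $Hu$ is obtained by multiplying each $e_l$ in this expression by $\cosh(x\sqrt{s_l})$. Thus

$$HV=e_k+a\sum_\pm\frac{\chi(s_{k\pm1})}{\chi(s_k)}e_{k\pm1},\qquad Hd=\Big(H+\frac12\dot Hz(s_k)\Big)e_k.$$

Subtracting gives the formula for $U$.

With $K(s)=\cosh\sqrt s$, we have $\chi'=K/2+(1+q)K'$. The numerator in (21) is therefore at most $\omega(\omega+1+q)\max|K'|$ in modulus, with the maximum taken over the segment from $s_k$ to $s_{k\pm1}$. Since

$$|K'(1+i\nu)|\le C(1+|\nu|)^{-1/2}e^{A(\nu)},$$

the bound in (21) follows from (9). The statements on $b$ follow from (9), (21) and $\chi(1)\le Cq$. ∎

The map $\mathcal M:f\mapsto\dot U$ equals $aH^{-1}(\partial_t+\lambda)\mathcal B$. Since $\sqrt2-1<1/2$, (21) gives

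$$\|\mathcal Me_0\|\le Pae^A,\qquad \|\mathcal MQ\|\le Pae^{A/2},\qquad \|(\mathcal M-a\partial_t\mathcal B)Q\|\le Pa^2e^{A/2}.\tag{22}$$

Consider a two-sided schedule that is invariant under translation by $2\pi/\omega$ and has steps at most $h$. Then $\Delta$ acts on $X$ with norm at most $h$. A translation of time, which preserves Assumption 1, can afterwards place a sampling instant at $0$.

*Lemma 6:* Suppose that $\tau:=ha_*e^{A/2}$ is negligible. For each $a\in[0,a_*]$, the equation

$$\tilde f=QR\Delta\mathcal M(e_0+\tilde f)$$

has a unique solution, and $\|\tilde f\|\le Phae^A$. Put

$$J(a)=\big\langle R\Delta\mathcal M(e_0+\tilde f),e_0\big\rangle .$$

If $J(a_*)>1$, then for some $a\in(0,a_*)$ the closed loop has a nonzero solution such that $e^{-t}u[t]$ is periodic.

*Proof:* By (22), $\|QR\Delta\mathcal MQ\|\le P\tau<1/2$. A Neumann series gives $\tilde f$, its bound, and its continuity in $a$. All the operators preserve real functions, so $\tilde f$ and $J$ are real.

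Since $J(0)=0$, there is an $a$ with $J(a)=1$. For this $a$, the signal $f=e_0+\tilde f\ne0$ satisfies $f=R\Delta\mathcal Mf$. This says $d=\Delta\dot U$, which is the closed-loop equation. ∎

**Theorem 2:** Let Assumption 2 hold and let $D$ be large.

- (a) For each fixed $\sigma\in[0,1)$, there are a reactivity and a $(\sigma,h)$-schedule with $h\le D^Ce^{-G_1}$ for which the closed loop has a solution growing like $e^t$.
- (b) The same holds for some reactivity and a periodic schedule with period $h\le D^Ce^{-G_2}$.

In both cases, $\lambda$ depends only on $t$, satisfies Assumption 1, and obeys $|\lambda|\le e^{-D/C}$. In particular, the plant with $V=0$ is exponentially stable.

*Proof:* We verify the hypotheses of Lemma 6. Throughout, $a=a_*$.

(a) We may assume $\sigma\ge1/2$. Take $c=1$ and $\omega=\omega_1$. With $\vartheta=\arg(s_1b)$,

$$\mathcal Me_0=e^t\Big(2a|s_1b|\cos(\omega t+\vartheta)+O(Pa^2e^A)\Big),\tag{23}$$

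uniformly in $t$. Divide each half-period on which the cosine is negative into $n$ equal steps $h=\pi/(n\omega)$. Divide each remaining half-period into $\lfloor n/\sigma\rfloor$ equal steps $h'\in[\sigma h,h]$. Let $n$ be the largest integer with

$$(1-\sigma)ha|s_1b|\ge2\pi .$$

By (19) and Lemma 5, $h=e^{-G_1+O(\ln D)}$, $h'/h\to\sigma$ and $hae^A\le C$. So $\tau$ is negligible.

On $[t_j,t_{j+1})$, the operator $\Delta$ maps $e^t\cos(\omega t+\vartheta)$ to

$$e^t\big[-(t-t_j)\cos(\omega t+\vartheta)+O(Ph^2)\big].$$

The bracket has mean $(h-h')/2\pi+O(Ph^2)$ over a period. By (22), the contribution of $\tilde f$ to $J$ is $O(P\tau)$. Using (20), we obtain

$$J(a_*)=a|s_1b|\frac{h-h'}\pi+O\big(P(h+a+\tau)\big)=2+o(1).$$

(b) Take $c=2$ and put

$$\zeta=1-\tfrac12i\omega s_1z(s_1)=1+\tfrac12\omega(\omega-i)z(s_1).$$

Since $|\arg z(s_1)|\le\pi/4+o(1)$, we have $\operatorname{Re}\zeta\ge1$. Also $|\zeta|\le P$. By Lemma 5 and $\chi(s_1)=\cosh\sqrt{s_1}/z(s_1)$, the product $b\zeta$ has a continuous argument of the form $A(\omega)+O(1)$. We can therefore fix $\omega$ with $|A(\omega)-A(\omega_2)|\le C$ such that $b\zeta>0$.

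Let $t_j=jh$ with $h=2\pi/(n\omega)$, where $n$ is the largest integer with $ha^2b\zeta\ge2$. Then $h=e^{-G_2+O(\ln D)}$ and $ha^2e^A\le C$. So $\tau\le C\sqrt h$ is negligible.

The function $\Delta e_k$ is $e_k$ times an $h$-periodic function. Consequently,

$$\langle\Delta e_k,e_l\rangle=0\ \text{ unless } k-l\in n\mathbb Z,\qquad \langle\Delta e_k,e_k\rangle=-\frac h2+O(h^2|s_k|).\tag{24}$$

By (20) and (22), the contribution of $\tilde f$ to $J$ is

$$a\langle\Delta\partial_t\mathcal B\tilde f,e_0\rangle+O\big(Pha^2e^{A/2}\|\tilde f\|\big).$$

The error term is $O(P\tau)$. By (24), the first term involves only those $b_k^\pm$ with $k\pm1\in n\mathbb Z$. For them, the exponent in (21) is at most $A/\sqrt n\le1$. The first term is therefore $O(Pha\|\tilde f\|)=O(Ph)$.

For the contribution of $e_0$, expanding $H^{-1}$ in Lemma 5 gives

$$\mathcal Me_0=\partial_t\Big[a(be_1+\bar be_{-1})-a^2\big(be_2+2(\operatorname{Re}b)e_0+\bar be_{-2}\big)\Big]+O(Pa^3e^A).$$

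By (20) and (24), there are two leading terms. The component along $e_0$ contributes $ha^2\operatorname{Re}b$. The components along $e_{\pm1}$ contribute $ha^2\operatorname{Re}\big(-\frac12i\omega s_1z(s_1)b\big)$ through the first-order term of $R$. Everything else is $O\big(P(h+a)ha^2e^A\big)$. Hence

$$J(a_*)=ha^2b\zeta+O\big(P(h+a+\tau)\big)=2+o(1).$$

Lemma 6 applies in both cases. Stability with $V=0$ follows from the energy estimate used for (7), since $\lambda$ is negligible. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1:** Let $D\to\infty$ under Assumption 2. Then

$$\ln\frac1{h_\sigma}\sim G_1\quad\text{for every fixed }\sigma\in[0,1).$$

If moreover $q/D\to\infty$, then

$$\ln\frac1{h_1}\sim G_2=2^{-\alpha/(2-\alpha)}G_1 .$$

Without this extra condition, $(1-o(1))G_2\le\ln(1/h_1)\le(1+o(1))G_1$.

## V. Number of Events under Event-triggered Control

An event-trigger keeps the holding error small compared with the state. We now show that such a requirement already forces the larger exponent, however the update times are chosen.

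**Theorem 3:** Let Assumption 2 hold and let $D$ be large. There is a reactivity $\lambda(t)$ satisfying Assumption 1 with the following property. If $w(x,0)=\cosh x$, and the update times are such that $\int_0^1d^2(t)\,dt\le D^p$, then at least $D^{-C}e^{G_1}$ of them lie in $[0,1]$.

*Proof:* Take (18) with $\omega=\omega_1$ and $a=a_*$, and put $\Theta=ae^A=e^{G_1+O(\ln D)}$. The solution of (2) is the series of [12] and [1, Remark 2], which here reads

$$L=\frac{ax}{H(t)}\operatorname{Re}\Big[i\omega e^{i\omega t}\,\Phi\big(i\omega(x^2-y^2)\big)\Big],\qquad \Phi(s)=\sum_{n\ge0}\frac{(s/4)^n}{n!(n+1)!}.$$

Poisson's integral for Bessel functions gives $|\Phi^{(k)}(s)|\le e^{\operatorname{Re}\sqrt s}$ for all $k\ge0$. Thus $\ell^*:=\ell_t+\ell_{yy}$ satisfies $|\ell^*|+|\ell_t^*|\le P\Theta$, whereas $|\ell(1,t)|+|\ell_y(1,t)|\le P$. Since $\ell_y(0,t)=0$, integrating (8) by parts yields

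$$\dot U=\int_0^1\ell^*w\,dy+O\big(P(|d|+|w(1,t)|)\big).\tag{25}$$

Translate time so that the cosine in (23) equals $1$ at $t=0$. Apply (23) and (25) to the solution $e^t\cosh x$ of the heat equation, for which $f=\chi(1)e_0$. This gives

$$\int_0^1\ell^*(y,0)\cosh y\,dy\ge\Theta/C.\tag{26}$$

Now let $w$ be the closed-loop solution. By (7), both $w(1,\cdot)$ and the flux $d-rw(1,\cdot)$ have norm at most $P$ in $L^2(0,1)$. So $\tilde w=w-e^t\cosh x$ solves the heat equation with zero initial state and a boundary flux of norm at most $P$. Expanding in $\cos k\pi x$ and using the Cauchy–Schwarz inequality gives

$$\|\tilde w[t]\|^2\le P\Big(t+\sum_{k\ge1}\min\{t,k^{-2}\}\Big)\le P\sqrt t,\qquad t\le1.$$

By (26) and the bounds on $\ell^*$, there is a $T=1/P$ such that $\int_0^1\ell^*w\,dy\ge\Theta/C$ on $[0,T]$. Integrating (25) from the last update, we get

$$-d(t)\ge\Theta(t-t_j)/C-P,\qquad t\in[t_j,t_{j+1})\cap[0,T].$$

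If $N$ update times lie in $[0,T]$, the integral of $t-t_j$ over $[0,T]$ is at least $T^2/2N$. Since $\int_0^T|d|\le P$, we conclude that $\Theta T^2/N\le P$. ∎

The trigger of [1] updates the input when $d^2$ would exceed $\gamma m$, where $m(0)>0$ and

$$\dot m=-\eta m-\rho d^2+\beta_1\|u[t]\|^2+\beta_2u^2(1,t).\tag{27}$$

All parameters are positive. For $\alpha=1$, it is shown in [1, Lemma 1 and Remark 3] that $m>0$ and $|L|\le\bar L:=\frac D2e^{D/4}$. The tuning conditions of [1, Theorem 3] imply

$$\rho>2\beta_1(1+\bar L)^2+4\beta_2\bar L^2.\tag{28}$$

**Corollary 2:** Let $\alpha=1$, let Assumption 2 hold, and let $D$ be large. For the reactivity of Theorem 3 and every tuning satisfying (28), some initial state produces at least $D^{-C}e^{D/8}$ events in $[0,1]$. In contrast, if $q/D\to\infty$, a periodic clock with $e^{(1+o(1))D/16}$ updates per unit time gives exponential stability for every reactivity satisfying Assumption 1.

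*Proof:* By (3), we have $\|u[t]\|\le(1+\bar L)\|w[t]\|$ and $u^2(1,t)\le2w^2(1,t)+2\bar L^2\|w[t]\|^2$. Integrate (27), and use $m>0$, (28) and $\bar L\ge2$. This gives

$$\int_0^td^2\le\frac{m(0)}\rho+\int_0^t\Big(\frac12\|w\|^2+\frac18w^2(1,\cdot)\Big).$$

By (7) and Gronwall's inequality, $\int_0^1d^2\le C\big(\|w[0]\|^2+m(0)/\rho\big)$. Choose $w(x,0)=k\cosh x$ with $k^2\ge m(0)/\rho$. Theorem 3 then applies to $w/k$ with the same update times. The last assertion is Theorem 1(b). ∎

The clock saves updates at the price of a transient: by Theorem 3, its holding error can be large.

*Remark 2:* These limits concern the time-varying kernel, not all controllers. For $\lambda=\lambda(t)$, one may instead use the law designed for the constant reactivity $D$. The target equation becomes $w_t=w_{xx}-(D-\lambda)w$, so (7) still holds, and (8) gains the term $-(D-\lambda)U$. The kernel is $-\frac{Dx}2\Phi\big(-D(x^2-y^2)\big)$, whose derivatives up to order two are at most $P$. Hence $\|\mathcal N\|\le P$, and steps of length $D^{-C}$ suffice by Lemma 1.

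## VI. Conclusion

We have found the worst-case sampling exponents of the time-varying backstepping law for large $D/\varepsilon$ under Assumptions 1 and 2. For analytic reactivities, the exponent is $D/8\varepsilon$ whenever the steps may vary by a fixed percentage. It is $D/16\varepsilon$ for periodic sampling when $q\varepsilon/D\to\infty$. A trigger that keeps the holding error polynomially bounded relative to the initial target state cannot improve on the first exponent. When $q\varepsilon/D$ stays bounded, we have shown only that the periodic exponent lies between the two values, and its exact value remains open.

## Appendix A: Solution to (2)

We recall the method of successive approximations used in [11], [13], [14]. Extend $L$ evenly in $y$, and put $\xi=(x+y)/2$ and $\eta=(x-y)/2$. On the triangle $\xi,\eta\ge0$, $\xi+\eta\le1$, problem (2) becomes $L=L_0+\mathcal TL$, where $L_0=-\Lambda(\xi,t)-\Lambda(\eta,t)$ and

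$$\mathcal TF=\int_0^\xi\!\!\int_0^\eta\big(\partial_t-\lambda(\xi'+\eta',t)\big)F(\xi',\eta',t)\,d\eta'd\xi'.$$

Suppose that $|\partial_t^nF|\le M^{n+1}(n!)^\alpha$ for all $n$, with $M\ge D$. Induction on $k$, using Leibniz's rule and $\binom ni\big(i!\,(n+k-i)!\big)^\alpha\le\big((n+k)!\big)^\alpha$, gives

$$|\partial_t^n\mathcal T^kF|\le\frac{(2\xi\eta)^k}{(k!)^2}M^{n+k+1}\big((n+k)!\big)^\alpha .$$

Since $(n+k)!\le2^{n+k}n!\,k!$ and $\alpha<2$, the series $L=\sum_k\mathcal T^kL_0$ converges. It satisfies $|\partial_t^nL|\le M_2^{n+1}(n!)^\alpha$, with $M_2$ depending only on $D$ and $\alpha$. The same estimate proves uniqueness among kernels with bounds of this form.

Differentiating the integral equation shows that the spatial derivatives of $L$ up to order two, and their time derivatives, are continuous and bounded. Symmetry in $(\xi,\eta)$ gives $L_y(x,0,t)=0$.
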